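\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vnu}{\bm{\nu}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mR}{\bm{R}}
\newcommand{\trs}{^{\dagger}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Connectivity Rank Sets the Memory Time of Multiplexed\\ Integrations in Noisy Recurrent Neural Networks}
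\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many signals a noisy recurrent network can integrate, and for how long, as a function of its size $n$ and of the rank $r$ of its connectivity. Neurons are sigmoidal, their activities carry independent Gaussian noise of fixed amplitude, inputs are Gaussian and white, and epochs are at most polynomially long. Weights, thresholds, encoders and decoders are freely optimized. For fixed $D\le r$, the longest time over which $D$ signals can be integrated with vanishing relative error is $n^{r/D}$, up to a power of $\log n$. Channels are lost one at a time: at memory time $n^\theta$, with $r/\theta$ not an integer, the optimal fraction of explained variance tends to $\min(D,r,\lfloor r/\theta\rfloor)/D$. We also obtain this fraction when $D$ and the memory time diverge and $n/r$ exceeds every power of $\log n$. The usual representation, with one dimension per integral, is thus sufficient up to times of order $n$, logarithms aside, and fails beyond. The upper bounds hold for every representation, and are matched by explicit multi-scale codes.
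\end{abstract}

\section{Introduction}
\label{sec:intro}

A neural integrator keeps a running sum of its inputs in its own activity. The standard account assigns one dimension of a continuous attractor to each integrated variable \citep{Seung,Khona}, which suggests a connectivity whose rank is the number of variables \citep{Mastro}. \citet{FM} found that this organization emerges from training. Recurrent neural networks (RNNs) with $n$ neurons that learn to integrate $D$ signals develop $D$ dominant singular values, and their currents become linear functions of the integrals. These authors left open whether other representations exist, what accuracy can be reached, and how the number of channels can grow with $n$ when neurons are non-linear. They also suspected an intrinsic limit on the memory time of sigmoidal networks.

For smooth sigmoids and free decoders, these questions require a limit on precision. Without noise, about $D$ neurons suffice, since they can be operated in a range so narrow that they are as linear as desired. We therefore add noise to the activities. Several of its effects are known. Noise makes the state diffuse along a continuous attractor, at a rate that typically scales as $1/n$ \citep{Burak}. Grid-like codes have a range or a resolution that improves geometrically with the number of modules \citep{Fiete08,Sreenivasan,Mathis}. Coding also protects a stored value when encoding and decoding take place outside the memory circuit \citep{Koyluoglu}. More recently, \citet{Hawes} observed that trained path integrators need connectivity modes beyond the leading ones to be accurate. These works concern a given attractor, a given code or a given set of trained networks. To our knowledge, the best performance over all non-linear networks of a given size and rank has not been determined.

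The difficulty is that a few bits describe an integral to within one percent, whatever the memory time. Any limit must come from the cost of \emph{updating} the integral. For finite-state machines, this cost has been studied under the name of the coin problem. \citet{BGW} and \citet{BGZ} determined it up to a constant factor in the number of bits. In a network, that factor becomes the exponent of the memory time, so we need its exact value.

Our contribution has three parts. First, for fixed rank $r$ and $D\le r$, we show that no network integrates $D$ signals accurately over a time much longer than $n^{r/D}$. Past that time the error amounts to at least one entire channel. The proof applies an estimate of Krylov to the network's forecast of its own output. Second, we prove an information bound that remains sharp when $D$ and $r$ grow with $n$. Third, we construct networks that reach both bounds, with all the arithmetic carried out by the noisy neurons themselves. Our results describe optimal networks, and we make no claim about training.

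Section~\ref{sec:model} gives the model and the precise statements. The upper bounds are derived in Section~\ref{sec:fixed} for a fixed number of channels and in Section~\ref{sec:many} for many channels. Section~\ref{sec:code} describes the optimal networks and completes the proofs, and Section~\ref{sec:conclusion} discusses the results. Two detailed estimates are proved in the Appendices.

\section{Definitions and model}
\label{sec:model}

\paragraph{Description of the network.}
We use the architecture of \citet{FM}, with neuron-specific thresholds and with noise. Starting from $\vh_0=\bm 0$, the currents, activities and outputs at times $t=1,\dots,T$ are
\begin{equation}\label{eq:net}
\vnu_t=\mW(\vh_{t-1}+\mE\vx_t)+\bm b,\qquad
\vh_t=f(\vnu_t)+\sigma\vxi_t,\qquad
\vy_t=\bm A\vh_t .
\end{equation}
The \textbf{encoder} $\mE$ is $n\times D$, the \textbf{decoder} $\bm A$ is $D\times n$, and the \textbf{weight matrix} $\mW$ has rank at most $r$, with $1\le r\le n$. The currents therefore lie in an affine space of dimension at most $r$. The \textbf{activation} $f:\R\to[0,1]$ is any measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$. The $\vxi_t$ are independent standard Gaussian vectors, and $\sigma>0$ is fixed.

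\paragraph{Description of the task.}
The inputs $\vx_t\in\R^D$ are standard Gaussian vectors, independent of each other and of the noise. For a decay $\gamma\in[1/2,1]$, the target is
\[
\bar\vy_t=\gamma(\bar\vy_{t-1}+\vx_t),\qquad \bar\vy_0=\bm 0 .
\]
The \textbf{memory time} required by the task is
\[
\tau=\min\Big(T,\ \frac1{1-\gamma}\Big).
\]
Each component of $\bar\vy_t$ has variance $\tau_t=\sum_{j=1}^t\gamma^{2j}$. Since $\gamma^{2j}\ge1/16$ for $j\le\tau$, we have
\begin{equation}\label{eq:tau}
\tau_t\le\tau,\qquad \sum_{t=1}^T\tau_t\ge \frac{T\tau}{64}.
\end{equation}
We measure performance by the \textbf{effective number of channels}
\begin{equation}\label{eq:K}
\cK=\frac{\sum_{t\le T}\Delta_t}{\sum_{t\le T}\tau_t},\qquad
\Delta_t=\E|\bar\vy_t|^2-\E|\vy_t-\bar\vy_t|^2 .
\end{equation}
Thus $\cK/D$ is the fraction of explained variance, and $1-\cK/D$ is the relative mean square error. A network that integrates $K$ channels perfectly and outputs zero on the others has $\cK=K$. The \textbf{capacity} $\cK^*$ is the supremum of $\cK$ over $\mE$, $\bm A$, $\bm b$ and all $\mW$ of rank at most $r$.

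\paragraph{Statement of the results.}
The first theorem covers a fixed number of channels.

\begin{theorem}\label{thm:fixed}
Fix $r$, $D$ and $\sigma$, and let $K$ be an integer with $1\le K\le\min(r,D)$.
\begin{enumerate}
\item[(a)] For all $n$, $T$ and $\gamma$, we have $\cK^*\le\min(r,D)$ and
\[
\cK^*\le K-1+C\Big(\frac{n^{r/K}}{\tau}\Big)^{1/6},\qquad C=C(r,D,\sigma).
\]
\item[(b)] If $n\to\infty$, $T\le n^{O(1)}$ and $\tau\le (n/\log^{15}n)^{r/K}$, then $\cK^*\ge K-o(1)$.
\end{enumerate}
Consequently, if $T\le n^{O(1)}$ and $\tau=n^{\theta+o(1)}$, where $\theta>0$ and $r/\theta$ is not an integer, then
\begin{equation}\label{eq:stair}
\lim_{n\to\infty}\cK^*=\min\big(D,\ r,\ \lfloor r/\theta\rfloor\big).
\end{equation}
\end{theorem}

For a single signal the transition is all or nothing. Some network of rank $r$ integrates almost perfectly over a time $n^{r-\epsilon}$, while over a time $\tau\gg n^r$ every such network explains a vanishing fraction of the variance. With many channels, the steps of (\ref{eq:stair}) merge into a continuous law.

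\begin{theorem}\label{thm:many}
Fix $\sigma$, and let $n,D,\tau\to\infty$ with $\log\log(nT)=o(\log(n/r))$. Then
\begin{equation}\label{eq:law}
\frac{\cK^*}{D}=\min\Big(1,\ \frac rD,\ \frac{r\log(n/r)}{D\log\tau}\Big)+o(1).
\end{equation}
\end{theorem}

The hypothesis holds, for example, if $T\le n^{O(1)}$ and $r\le n^{1-\epsilon}$. Our bounds also apply when the rank is left free.

\begin{corollary}\label{cor:free}
Fix $\sigma$, let $r=n$ be large, and set $\Lambda=\log(nT)$. If $D\le n/\Lambda^{19}$, some network has relative error $O(\Lambda^{-2})$. Conversely, for $\tau$ large, a relative error at most $1/2$ requires $D=O(n/\log\tau)$.
\end{corollary}

\section{Upper bound: case of a fixed number of channels}
\label{sec:fixed}

In this section and the next, the only property of $f$ that we use is that its values lie in $[0,1]$. The output may be any square-integrable function of $\vh_t$, linear or not.

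The bound $\cK\le\min(r,D)$ is immediate. The network receives only $\mW\mE\vx_t$, so the projection of $\bar\vy_t$ on the kernel of $\mW\mE$ is independent of $\vy_t$. This kernel has dimension at least $D-r$, and each of its dimensions contributes at least $\tau_t$ to the error.

\subsection{The recurrent bottleneck}

Let $\bm\Pi$ be an $r\times n$ matrix with orthonormal rows whose span contains the rows of $\mW$, and set $S_j=\bm\Pi\vh_j/\sigma$. The history up to time $j$ affects later activities only through $S_j$. We denote by $\cF_j$ the $\sigma$-field generated by the inputs and the noise up to time $j$.

\begin{lemma}\label{lem:M}
There is a probability measure $q$ such that, for every $j\ge1$, the conditional law of $S_j$ given $\cF_{j-1}$ and $\vx_j$ is bounded by $Mq$, where
\begin{equation}\label{eq:M}
M=\Big[e\Big(1+\frac{n}{r\sigma^2}\Big)\Big]^{r/2}.
\end{equation}
\end{lemma}

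\begin{proof}
The conditional law is $\mathcal N(\mu,I_r)$ with $|\mu|^2\le n/\sigma^2$. Take $q=\mathcal N(0,(1+\chi)I_r)$ with $\chi=n/(r\sigma^2)$. The ratio of the two densities at a point $s$ is
\[
(1+\chi)^{r/2}\exp\Big(\frac{|s|^2}{2(1+\chi)}-\frac{|s-\mu|^2}{2}\Big)
\le(1+\chi)^{r/2}e^{|\mu|^2/(2\chi)}\le M. \qedhere
\]
\end{proof}

A machine with $M$ states has the same property, with $q$ uniform. We may therefore think of $M$ as a number of distinguishable states.

\subsection{The forecast martingale}
\label{sec:forecast}

Fix a readout time $t$, and write $\bar\vy_t=\sum_{j\le t}w_j\vx_j$ with $w_j=\gamma^{t-j+1}$. Define
\[
N_j=\E[\vy_t\mid\cF_j],\qquad v_j=\E|N_j-N_{j-1}|^2,\qquad V=\sum_{j=1}^tv_j\le\E|\vy_t|^2 .
\]
The martingale $N_j$ is the forecast of the output. For $j<t$ it is a function of $S_j$.

We embed this martingale in continuous time. Let $B$ and $B'$ be independent Brownian motions in $\R^D$ and $\R^n$, with joint filtration $\cG_s$. Realize $\vx_j$ as the increment of $B$ over $I_j=[2j-2,2j-1]$, and $\vxi_j$ as the increment of $B'$ over $[2j-1,2j]$. Then $N(s)=\E[\vy_t\mid\cG_s]$ satisfies $N(2j)=N_j$. By the martingale representation theorem,
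\[
dN(s)=a_s\,dB_s+a'_s\,dB'_s .
\]
The $D\times D$ matrix $a_s$ is the sensitivity of the forecast to the current input. Let $\lambda_1(s)\ge\dots\ge\lambda_D(s)$ be its singular values, and put
\[
\alpha_j=\E\int_{I_j}\lambda_K(s)\,ds .
\]

To integrate $K$ channels, the forecast has to diffuse in $K$ directions. But at the end of each step it must return to one of about $M$ values. The next lemma quantifies the conflict between these two requirements. It allows the $M$ values to change arbitrarily from step to step.

\begin{lemma}\label{lem:occ}
For every set $\mathcal J\subset\{1,\dots,t-1\}$ with at most $L$ elements,
\[
\sum_{j\in\mathcal J}\alpha_j\le C_D\,\sqrt V\,\big(LM^{1/K}\big)^{1/3}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:occ}. The exponent $1/3$ is also the critical exponent found by \citet{BGZ} for the coin problem, by combinatorial methods.

\subsection{Proof of Theorem \ref{thm:fixed}(a)}

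It\^o's isometry gives
\[
\E[\vy_t\cdot\vx_j]=\E\int_{I_j}\tr a_s\,ds,\qquad
\E|\vy_t|^2\ge\sum_{j\le t}\E\int_{I_j}\sum_{i=1}^D\lambda_i^2\,ds .
\]
Since $\Delta_t=2\E[\vy_t\cdot\bar\vy_t]-\E|\vy_t|^2$ and $\tr a_s\le\sum_i\lambda_i$, we obtain
\begin{equation}\label{eq:split}
\Delta_t\le\sum_{j\le t}\E\int_{I_j}\sum_{i=1}^D(2w_j\lambda_i-\lambda_i^2)\,ds
\le(K-1)\tau_t+2D\sum_{j\le t}w_j\alpha_j .
\end{equation}
Here the terms with $i<K$ were bounded by $w_j^2$, and the others by $2w_j\lambda_K$.

If $\E|\vy_t|^2>4D\tau_t$ then $\Delta_t<0$, so we may assume $V\le4D\tau$. The last term of the sum satisfies $\alpha_t\le\sqrt V$. Going backwards from $t-1$, cut the other indices into blocks of length $L=\lceil\tau\rceil$, numbered $k=0,1,\dots$ If $\tau=T$ there is at most one block. Otherwise $\gamma^L\le1/e$. In both cases $w_j\le e^{-k}$ on block $k$, and Lemma~\ref{lem:occ} yields
\[
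\Delta_t\le(K-1)\tau_t+C_D\,\tau\,\big(M^{2/K}/\tau\big)^{1/6}.
\]
Summing over $t$ and using (\ref{eq:tau}) and (\ref{eq:M}) proves the claim. \qed

\section{Upper bound: case of many channels}
\label{sec:many}

The constant above depends on $D$. We now derive a bound with explicit constants. Following \citet{BGW}, we add up the information that the present state holds about each past input, conditionally on what preceded that input. The forecast martingale supplies estimators of these inputs that give the exact leading coefficient.

\begin{proposition}\label{prop:info}
For every network and every integer $L\ge2$,
\[
\cK\le\Bigg(\sqrt{\frac{2\log M}{\log L}}+8\sqrt{\frac{DL}{\tau}}\Bigg)^2 .
\]
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{sec:forecast}, and set $c_j=\E[\vy_t\cdot\vx_j]$ and $V_{ju}=v_j+\dots+v_u$. For $u<t$, Lemma~\ref{lem:M} and the chain rule for mutual information give
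\[
\log M\ge I(S_u;\cF_{u-1},\vx_u)\ge\sum_{j\le u}I(S_u;\vx_j\mid\cF_{j-1}).
\]
The vector $N_u-N_{j-1}$ is determined by $S_u$ and $\cF_{j-1}$. Its mean square is $V_{ju}$, and its mean scalar product with $\vx_j$ is $c_j$. A multiple of it therefore estimates $\vx_j$ with mean square error $D-c_j^2/V_{ju}$, where $0/0$ is read as $0$. The input $\vx_j$ is independent of $\cF_{j-1}$, and Gaussians maximize entropy at given mean square, so
\[
I(S_u;\vx_j\mid\cF_{j-1})\ge-\frac D2\log\Big(1-\frac{c_j^2}{DV_{ju}}\Big)\ge\frac{c_j^2}{2V_{ju}} .
\]
Hence, for every $u<t$,
\begin{equation}\label{eq:budget}
\sum_{j\le u}\frac{c_j^2}{V_{ju}}\le2\log M .
\end{equation}

Let $H=\sum_{\ell=1}^L1/\ell\ge\log L$. Consider the pairs $(j,u)$ with $1\le j\le t-L$ and $0\le u-j<L$. For these pairs $u<t$ and $w_j\le w_u$, so the Cauchy--Schwarz inequality gives
\[
H\sum_{j\le t-L}w_jc_j=\sum_{(j,u)}\frac{w_jc_j}{u-j+1}
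\le\Big(\sum_{(j,u)}\frac{w_u^2c_j^2}{V_{ju}}\Big)^{1/2}
\Big(\sum_{(j,u)}\frac{V_{ju}}{(u-j+1)^2}\Big)^{1/2}.
\]
The first sum on the right is at most $2\tau_t\log M$ by (\ref{eq:budget}). The second is at most $HV$, because each index belongs to at most $\ell$ intervals of length $\ell$. The remaining indices satisfy $\sum_{j>t-L}w_jc_j\le\sqrt{VDL}$. Altogether
\[
\E[\vy_t\cdot\bar\vy_t]\le\sqrt V\,Q_t,\qquad Q_t=\sqrt{2\tau_t\log M/H}+\sqrt{DL}.
\]
Therefore $\Delta_t\le2\sqrt VQ_t-V\le Q_t^2$. We sum over $t$ and conclude with Minkowski's inequality and (\ref{eq:tau}).
\end{proof}

In the regime of Theorem~\ref{thm:many} we have $n/r\to\infty$, so $2\log M=(1+o(1))\,r\log(n/r)$. The choice $L=\lceil\tau/\log\tau\rceil$, together with $\cK\le\min(r,D)$, proves the upper bound in (\ref{eq:law}). For $r=n$ we have $\log M=O(n)$, and the choice $L=\lceil\sqrt\tau\rceil$ proves the second half of Corollary~\ref{cor:free}.

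\section{Optimal networks and their representations}
\label{sec:code}

The following proposition provides all our lower bounds on the capacity.

\begin{proposition}\label{prop:code}
Let $1\le K\le\min(r,D)$ and $\Lambda=\log(nT)$. Set $J=0$ if $r=K$, and $J=1+\lceil K/(r-K)\rceil$ otherwise. Define
\[
m=\Big\lfloor 20^{-J}\Lambda^{-4}\sqrt{n/r}\Big\rfloor,\qquad Z_{\max}=\Lambda^3\sqrt\tau .
\]
If $m\ge\Lambda^4$, $m^{r/K}\ge2Z_{\max}$ and $\Lambda$ is large enough in terms of $\sigma$, then $\cK^*\ge K(1-C_\sigma\Lambda^{-2})$.
\end{proposition}

The network has at most $r$ \textbf{coordinates} $\vz_t=\mR(\vh_{t-1}+\mE\vx_t)$, and each neuron compares one coordinate with a threshold. Each coordinate holds an integer, which is cleaned of noise at every step, as in the staircase integrator of \citet{Koulakov}. The integrals are written with signed digits and delayed carries, an idea that goes back to \citet{Avizienis}.

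Noise restricts the operations available. A function of a coordinate is read out with an error proportional to its total variation, and that variation must stay below about $\sqrt{n/r}$. We lay out the digits so that every operation respects this limit, even when several channels share a coordinate.

\subsection{Layout of the digits}

Each of the first $K$ channels stores an integer $Z\simeq\Lambda\bar y$. Its digit $\beta_0$ has base $s_0=m$, takes values in $[-2m,2m]$, and occupies a coordinate of its own.

The other $r-K$ coordinates are shared. Cut the segment $[0,r-K]$ in two ways: into $K$ equal intervals, one per channel, and into unit intervals, one per shared coordinate. Each intersection of length $\ell>0$ defines a digit of that channel, stored in that coordinate. This digit has base $s=\lceil8m^\ell\rceil$ and takes values in $[-s,s]$. There are at most $2r$ digits in all, and at most $J$ in a shared coordinate.

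Number the shared digits of a channel $\beta_1,\beta_2,\dots$ from left to right, and define the weights $\omega_0=1$ and $\omega_{l+1}=s_l\omega_l$. The product of all the bases of the channel is at least $m^{r/K}\ge2Z_{\max}$. Let $l^*$ be the smallest index with $\omega_{l^*+1}\ge2Z_{\max}$. We discard the later digits, and any coordinate left empty. Then
\begin{equation}\label{eq:value}
Z=\sum_{l=0}^{l^*}\omega_l\beta_l,\qquad \sum_{l=0}^{l^*}\omega_l\le2\omega_{l^*}\le4Z_{\max}.
\end{equation}
The \textbf{carry} of a digit is $\kappa_l=\sign(\beta_l)\,\mathbf 1\{|\beta_l|\ge s_l\}$ for $l<l^*$, and $\kappa_{l^*}=0$.

A shared coordinate with digits $i=1,2,\dots$, again ordered from left to right, holds the integer
\[
u=\sum_iP_i\beta_i,\qquad P_1=1,\quad P_{i+1}=(2s_i+1)P_i .
\]
This is a bijection between digit values and the integers of an interval $[-U,U]$, where $2U+1=\prod_i(2s_i+1)\le19^Jm$. For a digit $\beta_0$ we set $P=1$. Digits and carries are now functions of the integer held in their coordinate. We write $\TV$ for the total variation of such a function over the range of that integer.

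\begin{lemma}\label{lem:TV}
Every digit satisfies $P\,\TV(\beta)\le4\cdot19^Jm$, $Ps\le19^Jm$ and $\TV(\kappa)\le2$.
\end{lemma}

\begin{proof}
This is clear for $\beta_0$. A shared digit makes $(2U+1)/(P(2s+1))$ sweeps from $-s$ to $s$, and each contributes at most $4s$ to the variation. This gives the first bound, and the second follows from $Ps\le2U+1$. If a shared digit has a non-zero carry, it is followed by another digit of its channel, so its interval ends at an integer. It is then the most significant digit of its coordinate. The digit and its carry are thus monotone in $u$, and $\TV(\kappa)=2$.
\end{proof}

\subsection{Dynamics and connectivity}

\paragraph{Update of the digits.}
On receiving the input $x_t$, a channel should perform
\begin{equation}\label{eq:update}
\begin{split}
\beta_0&\leftarrow\round\big(\beta_0-m\kappa_0-(1-\gamma)Z+\gamma\Lambda x_t+\eta_t\big),\\
\beta_l&\leftarrow\beta_l-s_l\kappa_l+\kappa_{l-1},\qquad1\le l\le l^*,
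\end{split}
\end{equation}
where all right-hand sides use the old digits, and $\eta_t$ is the noise on the coordinate of $\beta_0$. The carries cancel in (\ref{eq:value}), so
\begin{equation}\label{eq:Z}
Z_t=\round(\gamma Z_{t-1}+\gamma\Lambda x_t+\eta_t),\qquad Z_0=0 .
\end{equation}

\paragraph{Pools of neurons.}
Suppose first that $f$ is the Heaviside function. Let $\varphi$ be a digit or a non-zero carry, and $v=\TV(\varphi)$. Since $\varphi$ is integer-valued and $\varphi(0)=0$, it is a sum of $v$ terms of the form
\[
\pm\mathbf 1\{\sign(\vartheta)(u-\vartheta)>0\},
\]
with half-integer thresholds $\vartheta$. We give $\varphi$ a pool of $p=\lfloor n/(4r)\rfloor$ neurons. Our hypotheses and Lemma~\ref{lem:TV} imply $p\ge n/(8r)\ge v$. Each term is computed by $\lfloor p/v\rfloor$ neurons with current $g\sign(\vartheta)(z-\vartheta)$, where $z$ is the relevant coordinate and $g>0$ is a gain.

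Let $\hat\varphi$ be the signed sum of the mean activities of these $v$ groups. It is a linear function of $\vh$. If $z$ is not a half-integer and $\round(z)$ is in range, then
\begin{equation}\label{eq:pool}
\hat\varphi=\varphi(\round(z))+\text{noise},\qquad
\operatorname{Var}(\text{noise})=\frac{\sigma^2v}{\lfloor p/v\rfloor}\le\frac{16\sigma^2v^2r}{n}.
\end{equation}

\paragraph{Weights.}
With $\hat Z=\sum_l\omega_l\hat\beta_l$, the rows of $\mR$ are the linear forms
\begin{equation}\label{eq:rows}
\hat\beta_0-m\hat\kappa_0-(1-\gamma)\hat Z
\qquad\text{and}\qquad
\sum_iP_i\big(\hat\beta_i-s_i\hat\kappa_i+\hat\kappa_{i^-}\big).
\end{equation}
There is one row of the first kind per channel and one of the second kind per shared coordinate, and $i^-$ denotes the digit that precedes $i$ in its channel.

These rows are linearly independent. The pool of each $\beta_0$ appears in only one row, with coefficient $\gamma$. Among the rows of the second kind, the pool of each shared digit appears in only one. We can therefore choose $\mE$ so that $\mR\mE\vx$ adds $\gamma\Lambda x_c$ to the first coordinate of each channel $c\le K$, and nothing elsewhere.

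Each row of $\mW$ is $\pm g$ times a row of $\mR$, or zero for an unused neuron. Hence $\mW$ has rank at most $r$. The output is $y_c=\hat Z/\Lambda$ for $c\le K$, and zero for the other channels. Appendix~\ref{app:error} shows that this network follows (\ref{eq:update}) with high probability, bounds its error, and treats general $f$. This proves Proposition~\ref{prop:code}.

\subsection{End of the proofs}

\paragraph{Fixed number of channels.}
In Theorem~\ref{thm:fixed}(b), $J$ is bounded and $\Lambda$ is of order $\log n$, so $m$ is of order $\sqrt n/\log^4n$. As $r/K\ge1$, for large $n$ we have
\[
2Z_{\max}\le\big(2\Lambda^3\sqrt n/\log^{7.5}n\big)^{r/K}\le m^{r/K},
\]
and Proposition~\ref{prop:code} applies. To obtain (\ref{eq:stair}), let $k$ be its right-hand side. If $k\ge1$ then $\theta<r/k$, and we use (b) with $K=k$. If $k=0$, the zero decoder gives $\cK^*\ge0$. For the matching upper bound, either $k=\min(r,D)$, or $\theta>r/(k+1)$ and we use (a) with $K=k+1$. \qed

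\paragraph{Many channels.}
In Theorem~\ref{thm:many}, write $\tau=(n/r)^\theta$, fix $\epsilon>0$, and take
\[
K=\min\Big(D,\ \Big\lfloor\frac{r}{(1+\epsilon)\max(1,\theta)}\Big\rfloor\Big).
\]
If $K\ge1$, then $J\le2+1/\epsilon$. Since $\Lambda=(n/r)^{o(1)}$, we get $m=(n/r)^{1/2-o(1)}$. As $r/K\ge(1+\epsilon)\max(1,\theta)$, both conditions of Proposition~\ref{prop:code} hold eventually. Thus $\cK^*\ge(1-o(1))K$, which is also true if $K=0$. The rounding changes $K/D$ by at most $1/D$. Letting $\epsilon\to0$ gives the lower bound in (\ref{eq:law}). \qed

\paragraph{Unconstrained rank.}
For the first half of Corollary~\ref{cor:free}, apply Proposition~\ref{prop:code} with $K=D$ and rank $\lceil\Lambda D\rceil$. For large $n$ we have $J=2$, $m\ge\Lambda^4$ and $m^{\Lambda}\ge2\Lambda^3e^{\Lambda/2}\ge2Z_{\max}$. \qed

\subsection{Case of noiseless binary neurons}

The same proofs apply when precision is limited by discreteness instead of noise. Let $f$ be the Heaviside function and $\sigma=0$. The currents lie in an affine space of dimension $r$, so $\vh_j$ takes at most $\sum_{k\le r}\binom nk\le(en/r)^r$ values. Lemma~\ref{lem:M} then holds with $S_j=\vh_j$, with $q$ uniform on these values, and with $M=(en/r)^r$. In the construction, the only remaining upper limit on $m$ is $v\le p$, which allows $m=\lfloor20^{-J}n/(32r)\rfloor$. Both exponents double. Formula (\ref{eq:stair}) holds with $2r/\theta$ in place of $r/\theta$, provided $2r/\theta$ is not an integer, and formula (\ref{eq:law}) holds with $2\log(n/r)$ in place of $\log(n/r)$.

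\section{Conclusion and perspectives}
\label{sec:conclusion}

\paragraph{Summary of results and open questions.}
The capacity of a noisy sigmoidal integrator follows from a balance. To leading order, each dimension of the current manifold holds $\frac12\log(n/r)$ nats, and each integral consumes $\frac12\log\tau$ nats, although far fewer would describe its value accurately. For fixed $D$, polynomial epochs and $\tau=n^\theta$, the smallest rank that gives a vanishing error is $D$ if $\theta<1$. It is $\lceil D\theta\rceil$ if $\theta>1$ and $D\theta$ is not an integer.

This locates the representation found by \citet{FM}. When $r=K=D$, our network has one digit per channel, and its currents are affine functions of the estimated integrals, as in their networks. Up to logarithms, no other network of rank $D$ has a longer memory. For $\tau\gg n$, currents confined to $D$ dimensions cannot solve the task, and a different representation is necessary. Their simulations had no noise, so this limit does not by itself explain the training failures they report for $\gamma$ close to $1$.

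Several questions remain. We do not know the power of $\log n$ at the threshold, nor the exact order of the capacity when $r$ is proportional to $n$. Our upper bounds apply to fixed random encoders and decoders, but our construction chooses them. The bounds involve the exact rank, so a bulk of small singular values counts towards $r$. Finally, it is open whether gradient descent finds multi-scale codes when $\tau\gg n$.

\paragraph{Connection with computational neuroscience.}
The dimension of a recurrent circuit is often identified with the number of variables in its task. For integration under noise, the required dimension also depends on the duration, and it can be arbitrarily large for a single variable. The lowest digit of our networks tracks the integral modulo a fixed period, as a grid module does, while the highest digit varies slowly with it. The gain of one power of $n$ per scale parallels the resolution of nested codes \citep{Mathis}. Our results show that a recurrent circuit can sustain this gain while it integrates, and that no circuit of the same rank achieves a larger exponent. They also give one provable role to connectivity modes beyond the dimension of the task, whose importance in trained path integrators was observed by \citet{Hawes}.

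\appendix
\newpage
{\LARGE\bf Supplementary information}

\section{Occupation estimate for the forecast}
\label{app:occ}

We prove Lemma~\ref{lem:occ}. We use the following inequality \citep[Lemma~5.1]{Krylov86}; see also \citet[Lemma~4.1]{Krylov20}.

\medskip\noindent\textbf{Krylov's estimate.} {\em Let $X$ be a continuous square-integrable martingale in $\R^d$, $d\ge1$, on a time interval $[0,s_1]$. Suppose that $d\langle X\rangle_s=\Gamma_s\,ds$ and $\E\int_0^{s_1}\tr\Gamma_s\,ds\le V$. Then, for every Borel function $F\ge0$ on $\R^{1+d}$,}
\begin{equation}\label{eq:krylov}
\E\int_0^{s_1}(\det\Gamma_s)^{1/(d+1)}F(s,X(s))\,ds\le C_d\,V^{d/(2d+2)}\,\|F\|_{L^{d+1}} .
\end{equation}
No ellipticity or boundedness of $\Gamma_s$ is required.

\paragraph{Reduction to $K$ components.}
We may assume $V>0$. Let $\Gamma=aa\trs+a'a'^{\dagger}$. For a set $\mathcal U$ of $K$ output channels, let $\Gamma_{\mathcal U}$ be the corresponding principal submatrix. The sum of the principal $K\times K$ minors of $aa\trs$ is the $K$-th elementary symmetric function of the $\lambda_i^2$. Hence
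\[
\lambda_K^{2K}\le\lambda_1^2\cdots\lambda_K^2\le\sum_{\mathcal U}\det\Gamma_{\mathcal U},
\qquad\text{so}\qquad
\lambda_K\le\sum_{\mathcal U}(\det\Gamma_{\mathcal U})^{1/(2K)} .
\]
It is enough to treat one set $\mathcal U$. Let $X(s)\in\R^K$ be the corresponding components of $N(s)$, and let $\psi_s=(\det\Gamma_{\mathcal U}(s))^{1/(2K)}$. Since $\psi_s^2\le\tr\Gamma_s$, we have $\E\int_0^{2t}\psi_s^2\,ds\le V$.

\paragraph{Neighbourhoods of the available values.}
For $j<t$, the vector $X(2j)$ is a measurable function of $S_j$. Let $q_j$ be the image of $q$ under this function. If $s\in I_j$, the noise $\vxi_j$ is independent of $\cG_{2j-1}\supset\cG_s$. Lemma~\ref{lem:M} therefore bounds the conditional law of $X(2j)$ given $\cG_s$ by $Mq_j$.

For $\delta>0$, define
\[
\Omega_j=\big\{z\in\R^K:\ M\,q_j(\{z':|z'-z|\le\delta\})\ge1/2\big\}.
\]
Integrating over $z$ and applying Markov's inequality gives $\operatorname{vol}(\Omega_j)\le C_KM\delta^K$.

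\paragraph{Contribution from outside these sets.}
If $s\in I_j$ and $X(s)\notin\Omega_j$, then $|X(2j)-X(s)|>\delta$ with conditional probability at least $1/2$. Since $\E|X(2j)-X(s)|^2\le v_j$, it follows that
\[
\Prob(X(s)\notin\Omega_j)\le2v_j/\delta^2 .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:out}
\sum_{j\in\mathcal J}\E\int_{I_j}\psi_s\,\mathbf 1\{X(s)\notin\Omega_j\}\,ds\le\frac{\sqrt2\,V}{\delta}.
\end{equation}

\paragraph{Contribution from inside.}
Apply (\ref{eq:krylov}) with $d=K$ to the indicator $F$ of $\bigcup_{j\in\mathcal J}I_j\times\Omega_j$. This gives
\[
\E\int\psi_s^{2K/(K+1)}F(s,X(s))\,ds\le C_K\,V^{K/(2K+2)}\,(LM\delta^K)^{1/(K+1)} .
\]
The exponent $2K/(K+1)$ is at least $1$, and the intervals $I_j$, $j\in\mathcal J$, have total length at most $L$. By H\"older's inequality,
\begin{equation}\label{eq:in}
\begin{split}
\sum_{j\in\mathcal J}\E\int_{I_j}\psi_s\,\mathbf 1\{X(s)\in\Omega_j\}\,ds
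&\le C_K\,L^{(K-1)/(2K)}\,V^{1/4}\,(LM\delta^K)^{1/(2K)}\\
&=C_K\,V^{1/4}\big(LM^{1/K}\delta\big)^{1/2}.
\end{split}
\end{equation}
With $\delta=\sqrt V\,(LM^{1/K})^{-1/3}$, both (\ref{eq:out}) and (\ref{eq:in}) are at most a constant times $\sqrt V(LM^{1/K})^{1/3}$. Summing over $\mathcal U$ proves the lemma. \qed

\section{Error of the multi-scale integrator}
\label{app:error}

We complete the proof of Proposition~\ref{prop:code}. The constants $c,C>0$ depend only on $\sigma$, and $\Lambda$ is large. Until the last paragraph, $f$ is the Heaviside function.

\paragraph{Size of the noise.}
The noise on the coordinates at time $t\ge2$ is $\sigma\mR\vxi_{t-1}$, and there is none at $t=1$. Let $\rho=16\sigma(19/20)^J\Lambda^{-4}$. By (\ref{eq:pool}) and Lemma~\ref{lem:TV}, each term $P_i\hat\beta_i$, $P_is_i\hat\kappa_i$ or $P_i\hat\kappa_{i^-}$ carries Gaussian noise of standard deviation at most $\rho$. Using (\ref{eq:value}), (\ref{eq:rows}) and $1-\gamma\le1/\tau$, we obtain the following bounds on standard deviations:
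\begin{itemize}
\item $3J\rho\le C\Lambda^{-4}$ for the noise on a shared coordinate;
\item $4\rho Z_{\max}\le C\sqrt\tau/\Lambda$ for the noise on $\hat Z$;
\item $2\rho+C(1-\gamma)\sqrt\tau/\Lambda\le1$ for $\eta_t$.
\end{itemize}

\paragraph{Accuracy of the integer recursion.}
For each channel, define $Z_t$ by (\ref{eq:Z}), whether or not the network follows it. Let $e_t\in[-1/2,1/2]$ be the rounding error at step $t$. Then
\[
Z_t-\Lambda\bar y_t=\sum_{j\le t}\gamma^{t-j}(\eta_j+e_j).
\]
Given $\cF_{j-1}$, the number being rounded is Gaussian with standard deviation $\gamma\Lambda\ge\Lambda/2$. The Fourier series of the sawtooth function gives
\[
\big|\E[e_j\mid\cF_{j-1}]\big|\le\sum_{k\ge1}\frac{e^{-\pi^2k^2\Lambda^2/2}}{\pi k}\le e^{-\Lambda^2}\le\frac1T .
\]
So $Z_t-\Lambda\bar y_t$ is the sum of a centred Gaussian variable, a weighted sum of martingale differences bounded by $1$, and a term bounded by $1$. Since $\sum_j\gamma^{2(t-j)}\le4\tau$, we have
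\begin{equation}\label{eq:acc}
\E(Z_t-\Lambda\bar y_t)^2\le C\tau .
\end{equation}
Azuma's inequality and Gaussian tail bounds also give $\Prob(|Z_t|>Z_{\max})\le Ce^{-c\Lambda^2}$.

Let $\mathcal E$ be the event that, at all times $t\le T$, every channel $c\le K$ satisfies $|x_t|\le\Lambda$, $|\eta_t|\le\Lambda$ and $|Z_t|\le Z_{\max}$, and the noise on every shared coordinate is smaller than $1/2$ in absolute value. As $rT\le e^\Lambda$, a union bound gives $\Prob(\mathcal E^c)\le e^{-c\Lambda^2}$.

\paragraph{The digits stay in range.}
Almost surely no coordinate is ever a half-integer: at $t=1$ each is zero or Gaussian, and afterwards each contains fresh Gaussian noise. We show by induction that, on $\mathcal E$, the vector $\round(\vz_t)$ encodes digits that are in range and follow (\ref{eq:update}). The initial state $\vh_0=\bm0$ corresponds to all digits being zero. Assume the claim at time $t-1$. We first check that the updated digits are in range.

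If $l^*=0$, then $|\beta_0|=|Z_t|\le Z_{\max}\le m/2$. Suppose $l^*\ge1$. For the lowest digit, $|\beta_0-m\kappa_0|\le m$. The other terms of its update, rounding included, total at most
\[
Z_{\max}/\tau+\Lambda^2+\Lambda+1\le\Lambda^4\le m
\]
in absolute value, so the new $\beta_0$ lies in $[-2m,2m]$. For $0<l<l^*$ we have $|\beta_l-s_l\kappa_l|\le s_l-1$, and the incoming carry is at most $1$ in absolute value. For the last digit, (\ref{eq:value}) and the bounds just obtained give
\[
\omega_{l^*}|\beta_{l^*}|\le|Z_t|+2m+\sum_{0<l<l^*}s_l\omega_l\le Z_{\max}+4\omega_{l^*}.
\]
Since $Z_{\max}\le s_{l^*}\omega_{l^*}/2$ and $s_{l^*}\ge8$, we get $|\beta_{l^*}|\le s_{l^*}$.

By (\ref{eq:pool}) and (\ref{eq:rows}), the first coordinate of a channel equals the argument of the rounding in (\ref{eq:update}). Each shared coordinate equals the integer encoding its updated digits, plus a noise smaller than $1/2$. Rounding thus returns the updated digits, which closes the induction.

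\paragraph{Mean square error.}
On $\mathcal E$, the output of a channel is $Z_t/\Lambda$ plus the noise on $\hat Z/\Lambda$. By (\ref{eq:acc}),
\[
\E\big[(y_t-\bar y_t)^2\,\mathbf 1_{\mathcal E}\big]\le C\tau/\Lambda^2 .
\]
The decoder weights are at most $2Z_{\max}$, so the fourth moments of $y_t$ and $\bar y_t$ are at most $e^{C\Lambda}$. By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes at most $e^{C\Lambda-c\Lambda^2}\le\Lambda^{-2}$ to the error. Hence $\Delta_t\ge K(\tau_t-C\tau/\Lambda^2)$, and (\ref{eq:tau}) gives $\cK\ge K(1-C\Lambda^{-2})$.

\paragraph{General sigmoids.}
For a general $f$, keep $\mR$, $\mE$, $\bm A$ and the thresholds $\vartheta$, and let the gain $g$ tend to infinity with $n$ and $T$ fixed. The rank does not change. The coordinates of the Heaviside network almost surely avoid the thresholds. By induction on $t$, the activities of all the neurons in use therefore converge almost surely to those of the Heaviside network. The outputs are dominated by $\|\bm A\|(\sqrt n+\sigma|\vxi_t|)$, so $\cK$ converges as well. Since $\cK^*$ is a supremum, Proposition~\ref{prop:code} follows. \qed

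\end{document}
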